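# A SPEED LIMIT FOR NONSMOOTH SCHUR–NEWTON METHODS FOR CAHN–HILLIARD PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the iteration count of nonsmooth Schur–Newton methods depends on the time step $\tau$ and the interface parameter $\varepsilon$ of a Cahn–Hilliard problem. We use odd data and lumped uniform grids that resolve the length $\ell=(\varepsilon^2\tau)^{1/4}$. For the obstacle potential we start from the solution of the unconstrained problem. We give data for which the active set advances only by $O(\ell)$ per step, so that every monotone step size rule needs at least order $\tau^{-1/4}$ iterations as $\tau\to0$ with $\varepsilon$ fixed. For a sine profile and $\varepsilon^2\ll\tau\ll\varepsilon^{2/5}$ we compute the limiting convergence history of the undamped method on fine grids. It extends over $\frac{4\sqrt3}{\pi}(\tau/\varepsilon^2)^{1/4}$ iterations. Over all even convex potentials and odd initial iterates, the worst linear rate with exact line search is $1-\Theta(\ell^8)$.

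## 1. Introduction

A semi-implicit time step for the Cahn–Hilliard equation [3] leads to the saddle point problem

$$\begin{pmatrix}\partial J& M\\ M&-\tau K\end{pmatrix}\begin{pmatrix}u^*\\ w^*\end{pmatrix}\ni\begin{pmatrix}Mu^{\rm old}\\ Mu^{\rm old}\end{pmatrix}.\tag{1}$$

Here $M$ is the lumped mass matrix, $K$ is the stiffness matrix, and

$$J(u)=\tfrac12\langle Au,u\rangle+\sum_jM_{jj}\Phi(u_j),\qquad \langle Au,u\rangle=\varepsilon^2\langle Ku,u\rangle+\mu\langle Mu,1\rangle^2,$$

with $\mu>0$ and a convex potential $\Phi$. Our main interest is the obstacle potential $\Phi=\chi_{[-1,1]}$.

The Schur–Newton method eliminates $u$ and applies a damped Newton iteration to the resulting equation for $w$. It is due to Gräser and Kornhuber [7] and was extended to general separable potentials by Gräser [6]. It converges globally, and experiments show robustness with respect to the mesh size and the temperature [7, 8]. In [6] it is pointed out that the global estimates contain condition numbers and that the local theory does not quantify its domain of convergence.

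We ask whether the method is also robust with respect to $\tau$ and $\varepsilon$, at least if the step sizes are well chosen. One might expect so, since each step solves two global problems exactly: an obstacle problem and a linear saddle point problem. The answer is no. The relevant length is

$$\ell=(\varepsilon^2\tau)^{1/4}.$$

All results concern odd data and uniform grids with mesh size at most $\ell$. In items 1–3 the potential is the obstacle potential, and the initial iterate solves (1) without the obstacle.

1. The active set advances by $O(\ell)$ per step, up to a logarithm. This holds in any dimension for damping factors in $[0,1]$, as long as each half of the domain meets only one obstacle (Theorem 3.1). For planar data with a shape condition it holds for both obstacles and for arbitrary combinations of Newton directions (Theorem 3.2).
2. For fixed $\varepsilon$ and suitable data, every monotone step size rule needs at least $c\tau^{-1/4}$ steps to reach a fixed accuracy (Theorem 4.1). The undamped method and the adaptive rule of [6] obey the same bound up to a logarithm.
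3. For a sine profile and $\varepsilon^2\ll\tau\le\varepsilon^{10/9}$, monotone rules need at least $c(\tau/\varepsilon^2)^{1/4}$ steps. The undamped method attains this order on fine grids, and we find its limiting convergence history (Theorems 5.1 and 5.2).
4. Over all even convex potentials, the worst linear rate with exact line search is $1-\Theta(\ell^8)$ (Theorem 6.1).

The constants do not depend on the mesh. For the obstacle potential we do not prove an upper bound of order $\ell^{-1}$ for general data. Nested iteration, inexact directions, and corrections outside the span of the Newton directions are not covered.

The closest earlier result is by Papadopoulos and Hintermüller [11]. They show that the primal-dual active set method for obstacle problems deactivates one mesh layer per step. That method updates the active set by a local test, whereas the Schur–Newton method uses a global obstacle solve. The limit found here restricts activation, and its length does not vanish under refinement. Mesh independence and superlinear convergence in function space are known for related semismooth Newton methods [5, 9, 12]. These results are asymptotic and do not bound the phase studied here. Lower bounds for iterations confined to a span are a standard device for first order methods [10]. The complex form of the linear subproblem that we use is familiar from preconditioning [2].

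Section 2 fixes the setting, and Section 3 bounds the speed of the active set. Small and large time steps are treated in Sections 4 and 5. Section 6 turns to other potentials.

## 2. Problem Formulation

Unless stated otherwise we assume the following.

(A1) $0<\varepsilon,\tau\le1$ and $\ell\le\ell_0$, where $\ell_0$ is a small absolute constant.

(A2) The grid on $[-1,1]^d$ is uniform with mesh size $\eta=1/n\le\ell$, and $4$ divides $n$. The matrix $M$ contains the trapezoidal weights, and $\Delta=-M^{-1}K$ is the $(2d+1)$-point Laplacian with reflecting boundary conditions.

(A3) $\Phi=\chi_{[-1,1]}$, $|u^{\rm old}|\le1$, and $u^{\rm old}$ is odd in $x_1$.

Following [6], we define

$$u(w)=(\partial J)^{-1}\big(M(u^{\rm old}-w)\big),\qquad v(w)=u^{\rm old}-\tau\Delta w .$$

The nonlinear Schur complement is $H(w)=M(v(w)-u(w))$. The active set $\mathcal A(w)$ consists of the nodes with $|u(w)|=1$, and $\mathcal I$ denotes its complement. Let $A_{\mathcal I}$ be $A$ with the active rows and columns set to zero. The linearization and the *Newton point* are

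$$S(w)=M(A_{\mathcal I})^+M+\tau K,\qquad \hat w=w-S(w)^{-1}H(w).$$

If $w$ is odd, so is $u(w)$. The nodes with $x_1=0$ are then inactive, so $S(w)$ is positive definite. It commutes with the reflection, so $\hat w$ is odd as well.

We therefore work with odd functions on the nodes with $x_1>0$, where the term containing $\mu$ drops out. Let $(\cdot,\cdot)$ be the trapezoidal scalar product on the half cube, normalized to volume one. Let $\|Du\|^2=-(\Delta u,u)$, so that $\|u\|\le\|Du\|$. The function $u=u(w)$ is characterized by

$$-\varepsilon^2\Delta u+\xi=u^{\rm old}-w,\qquad \xi\in\partial\Phi(u).\tag{2}$$

We call $w$ *free* at a node if the following holds there:

$$-\varepsilon^2\Delta v(w)=u^{\rm old}-w.\tag{3}$$

**Lemma 2.1.** *The Newton point $\hat w$ is free at all inactive nodes, and $\hat u:=v(\hat w)$ equals $u(w)$ on $\mathcal A(w)$.*

*Proof.* The Newton equation says that $v(\hat w)=u(w)-(A_{\mathcal I})^+M(\hat w-w)$. Now apply (2). □

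Exactly one $\bar w$ is free at all nodes. With $\bar u=v(\bar w)$ it is given by

$$\bar u=\mathcal Ru^{\rm old},\qquad \mathcal R=(I+\ell^4\Delta^2)^{-1}(I-\tau\Delta),\qquad \bar w=u^{\rm old}+\varepsilon^2\Delta\bar u .$$

This is the solution of (1) without the obstacle. It is also the result of a full step from any odd iterate with empty active set.

Up to normalization, the dual functional of [6] is $h(w)=-\min_{|u|\le1}\mathcal L(u,w)$, where

$$\mathcal L(u,w)=\tfrac{\varepsilon^2}2\|Du\|^2-(u^{\rm old},u)+(u-u^{\rm old},w)-\tfrac\tau2\|Dw\|^2 .$$

The primal energy $E(u)=\max_w\mathcal L(u,w)$ satisfies

$$2\big(E(u)-E(\bar u)\big)=\|u-\bar u\|_Q^2,\qquad Q=-\varepsilon^2\Delta-\tau^{-1}\Delta^{-1}.$$

We set

$$\mathcal E=\|u^*-\bar u\|_Q^2=\min_{|u|\le1}\|u-\bar u\|_Q^2 .$$

**Definition 2.1.** *Let $d^\nu=\hat w^\nu-w^\nu$. An iteration is* admissible *if $w^0=\bar w$ and*

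$$w^{\nu+1}\in w^0+\operatorname{span}\{d^0,\dots,d^\nu\}.$$

*It is* monotone *if in addition $h(w^\nu)\le h(w^0)$ for all $\nu$. It is* safeguarded *if it is admissible and $h(w^{\nu+1})\le\max\{h(w^\nu),h(\hat w^\nu)\}$ for all $\nu$.*

The Armijo rule and exact or approximate line search give monotone iterations. Every choice $w^{\nu+1}=w^\nu+\rho_\nu d^\nu$ with $\rho_\nu\in[0,1]$ is safeguarded, by convexity of $h$. So is the rule (20)–(21) of [6], which switches adaptively between line search and full steps.

**Lemma 2.2.** *Monotone iterations satisfy $\tau\|D(w^\nu-\bar w)\|^2\le4\mathcal E$. Safeguarded iterations satisfy*

$$\|Dw^\nu\|,\ \|D\hat w^\nu\|\le\|Du^{\rm old}\|+8(\nu+1)/\tau .$$

*Proof.* We have $h(\bar w)\le-E(\bar u)$ and $h(w^*)=-E(u^*)$. For a monotone iteration, strong convexity therefore gives $\tau\|D(w^\nu-w^*)\|^2\le\mathcal E$ for all $\nu\ge0$. This proves the first claim.

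For the second, write $X=\|Dw\|$, $\hat X=\|D\hat w\|$ and $u=u(w)$. Lemma 2.1 yields

$$(\hat w-w,\hat u-u)=-\varepsilon^2\|D(\hat u-u)\|^2\le0.\tag{4}$$

Inserting $\hat u=u^{\rm old}-\tau\Delta\hat w$ gives $\tau\hat X(\hat X-X)\le2(X+\hat X)$. Hence $\hat X\le X+4/\tau$.

Moreover, $\frac\tau2X^2-X\le h(w)\le\frac\tau2X^2+2X+1$. Thus $h(w')\le h(w)$ implies $\|Dw'\|\le X+4/\tau$. Since $\bar w$ is the Newton point of $w=u^{\rm old}$, induction completes the proof. □

Constants hidden in $\lesssim$ do not depend on $\tau$, $\eta$ or $\nu$. They depend on $\varepsilon$ only in Section 4.

## 3. Propagation of Active Sets

For two functions $w,w^r$ put

$$\Psi=v(w)-v(w^r)+i\,\frac{\sqrt\tau}{\varepsilon}\,(w^r-w).\tag{5}$$

At every node where both are free, (3) and the definition of $v$ give

$$\Delta\Psi=i\ell^{-2}\Psi .\tag{6}$$

Solutions of (6) decay and oscillate on the scale $\ell$. This makes the linear subproblem local. It remains to show that the obstacle solve does not undo this locality.

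### 3.1. General Data

**Theorem 3.1.** *Let $w^0=\bar w$ and $w^{k+1}=w^k+\rho_kd^k$ with $\rho_k\in[0,1]$. Suppose that $u(w^k)>-1$ on $\{x_1>0\}$ for $k\le\nu$. Then, for each $\delta\in(0,1]$, every node of $\mathcal A(w^\nu)$ lies within distance $\nu\Lambda$ of $\{\bar u\ge1-\delta\}$, where*

$$\Lambda=c_d\,\ell\,\log\frac{2+\|Du^{\rm old}\|}{\delta\ell}$$

*and $c_d$ depends only on $d$.*

*Proof.* We first show that $u(w^k)\le v(w^k)$ for $k\le\nu$. By assumption $\xi\ge0$ in (2), so the case $k=0$ follows from the discrete maximum principle.

For the induction step let $y=(1-\rho_k)u(w^k)+\rho_k\hat u^k$. This function equals $1$ on $\mathcal A(w^k)$ and solves $-\varepsilon^2\Delta y=u^{\rm old}-w^{k+1}$ elsewhere. The maximum principle and the induction hypothesis give $u(w^{k+1})\le y\le v(w^{k+1})$.

Consequently $v(w^\nu)\ge1$ on $\mathcal A(w^\nu)$. Now $v(w^\nu)$ is a convex combination of $\bar u,\hat u^0,\dots,\hat u^{\nu-1}$. By induction it suffices to prove

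$$|\hat u^k-\bar u|\le\delta\quad\text{at distance more than }\Lambda\text{ from }\mathcal A(w^k).\tag{7}$$

We may assume $k\le1/\ell$ and $\Lambda\lesssim1$, since otherwise $\nu\Lambda$ exceeds the diameter of the domain. Form $\Psi$ from $\hat w^k$ and $\bar w$. Lemma 2.2 and (4) bound $\|\Psi\|$ by $1+\|Du^{\rm old}\|$ times a fixed power of $1/\ell$.

Extend $\Psi$ to the infinite grid by reflection, and let $\chi$ be a cutoff function supported where (6) holds. Testing (6) with $\chi^2\overline\Psi$, taking moduli, and applying Young's inequality gives

$$\|\chi D\Psi\|^2+\ell^{-2}\|\chi\Psi\|^2\lesssim\|D\chi\|_\infty^2\,\|\Psi\|^2_{\operatorname{supp}\chi}.$$

Here $\chi^2$ is averaged over edges in the first term, and the support is enlarged by one layer. For a large constant $R$, the norm of $\Psi$ on a ball is thus at most half its norm on the ball whose radius is larger by $R\ell$.

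Difference quotients of $\Psi$ also solve (6), so the same inequality bounds them. The discrete Sobolev inequality then gives $|\Psi(x)|\lesssim\ell^{-d/2}\|\Psi\|_{B(x,R\ell)}$. Together,

$$|\Psi(x)|\lesssim\ell^{-d/2}\exp\big(-c\operatorname{dist}(x,\mathcal A(w^k))/\ell\big)\,\|\Psi\| .$$

This proves (7). □

### 3.2. Planar Data

From now on $u^{\rm old}$ depends only on $x=x_1$. The same then holds for all iterates, so we take $d=1$; the results hold verbatim in every dimension. We write $x_j=j\eta$ and $Du_j=(u_j-u_{j-1})/\eta$. Norms of edge functions such as $Du$ carry the weight $\eta$. We will use $\|u\|_\infty\le\|Du\|$ and $\|Du\|_\infty\le\|\Delta u\|$.

Let $\mathcal W_a$ be the affine space of all $w$ that are free at the nodes $0<j<a$. For $w,w^r\in\mathcal W_a$, equation (6) and $\Psi_0=0$ give, for some $\gamma\in\mathbb C$ and all $0<j\le a$,

$$\Psi_j=\gamma\sinh(j\zeta),\qquad D\Psi_j=\gamma e^{i\pi/4}\ell^{-1}\cosh\big((j-\tfrac12)\zeta\big).\tag{8}$$

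Here $\zeta=2\operatorname{arsinh}(e^{i\pi/4}\sigma/2)$ and $\sigma=\eta/\ell\le1$. The power series of arsinh shows that $|\zeta-e^{i\pi/4}\sigma|\le\sigma^3/20$. In particular, $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ lie in $[0.65\sigma,0.76\sigma]$.

**Lemma 3.1.** *There is an absolute constant $R$ such that the following holds for (8) whenever $x_a\ge\frac14$.*

(i) *Every interval of length $R\ell$ in $[\frac18,x_a]$ contains at least $\ell/\eta$ nodes with $\operatorname{Im}\Psi_j\le-\frac14|\Psi_j|$. The same is true for $D\Psi$.*

(ii) *$|D\Psi_j|\lesssim\ell^{-1/2}e^{-(x_a-x_j)/(2\ell)}\,\|\operatorname{Im}D\Psi\|$ for $0<j\le a$.*

(iii) *The maximum of $\operatorname{Re}\Psi_j/x_j$ over $0<j\le a$ is attained at a node with $x_j\ge x_a-R\ell$.*

*Proof.* Let $\gamma\ne0$. For $x_j\ge\frac18$, both sequences in (8) are constant multiples of $e^{j\zeta}$, up to a relative error that is exponentially small in $1/\ell$. The phase of $e^{j\zeta}$ advances by $\operatorname{Im}\zeta$ per node. This gives (i).

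Applying (i) to the last interval gives $\|\operatorname{Im}D\Psi\|\gtrsim|\gamma|\ell^{-1/2}e^{a\operatorname{Re}\zeta}$. Since $|D\Psi_j|\le|\gamma|\ell^{-1}e^{j\operatorname{Re}\zeta}$, we obtain (ii).

For (iii) put $G=|\gamma|e^{a\operatorname{Re}\zeta}$. Some node within $12\ell$ of $x_a$ has $\operatorname{Re}\Psi_j\ge c_1G$ with an absolute $c_1>0$. For $\frac18\le x_j\le x_a-R\ell$ we have $|\Psi_j|/x_j\le8e^{-R/2}G$. For $x_j<\frac18$ we have

$$|\Psi_j|/x_j\le\max_{k\le j}|D\Psi_k|\le\ell^{-1}e^{-1/(16\ell)}G .$$

Choose $R$ large and then $\ell_0$ small. □

The shape condition on the data is expressed by

$$T_j(y)=y_j-x_jDy_{j+1}.$$

This is the value at $x=0$ of the secant of $y$ through the nodes $j$ and $j+1$.

**Theorem 3.2.** *Let $w,w^r\in\mathcal W_a$, and assume that*

$$-\tfrac12\le T_j\big(v(w^r)\big)<1\qquad(0<j<a).\tag{9}$$

*With an absolute constant $c_0$, put*

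$$\Lambda(w)=c_0\ell\log(2+\Gamma),\qquad \Gamma^2=\frac{\tau\|D(w-w^r)\|^2}{\varepsilon^2\ell}.$$

*If $x_a-\Lambda(w)\ge\frac14$, then $\mathcal A(w)$ contains no node with $x_j<x_a-\Lambda(w)$.*

*Proof.* Write $u=u(w)$, $v^r=v(w^r)$, $\phi=\operatorname{Re}\Psi$ and $z=u-v(w)$. Then $u=v^r+\phi+z$. By (2) and (3),

$$\varepsilon^2\Delta z=\xi\qquad\text{at the nodes }0<j<a.$$

By (9), the function $(v^r-1)/x$ is strictly increasing on the nodes $0<j\le a$.

Note that $\Gamma=\ell^{-1/2}\|\operatorname{Im}D\Psi\|$. If $c_0$ is large, Lemma 3.1(ii) provides a node $a'\le a$ such that

$$x_{a'}-R\ell\ge x_a-\Lambda(w),\qquad |D\phi_j|<\tfrac14\quad(j\le a').$$

*The lower obstacle.* Suppose that $j<a'$ is the first node with $u_j=-1$.

If no earlier node is active, then $z$ is linear up to $j$ and $\Delta z_j\le0$, so $T_j(z)\ge0$. Since $|T_j(\phi)|<\frac12$, condition (9) gives $T_j(u)>-1$. But $u_{j+1}\ge u_j=-1$ implies $T_j(u)\le-1$.

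If $u_b=1$ for some $b<j$, we use that $z$ is convex up to $j$, so that $z/x$ is nondecreasing there. Hence

$$-2\ge\frac{u_j-1}{x_j}-\frac{u_b-1}{x_b}\ge\frac{\phi_j}{x_j}-\frac{\phi_b}{x_b}\ge-\frac12 .$$

Both cases are impossible. Therefore $\xi\ge0$ before $a'$, and $z/x$ is nondecreasing up to $a'$.

*The upper obstacle.* Suppose that $u_b=1$ and $x_b<x_{a'}-R\ell$. Lemma 3.1(iii), applied with $a'$, gives a node $j\in(b,a']$ with $\phi_j/x_j\ge\phi_b/x_b$. Adding the three contributions to $(u-1)/x$ yields

$$\frac{u_j-1}{x_j}>\frac{u_b-1}{x_b}=0 .$$

This contradicts $u\le1$. □

**Corollary 3.1.** *Let $w^r\in\mathcal W_{a_0}$ satisfy (9) with $a=a_0$. Consider an admissible iteration with $\Lambda(w^k)\le\Lambda$ for $k<\nu$, and let $x_{a_0}-\nu\Lambda\ge\frac14$. Then $w^\nu\in\mathcal W_a$ for some $a\le a_0$ with $x_a\ge x_{a_0}-\nu\Lambda$.*

*Proof.* We have $\mathcal W_{a+1}\subset\mathcal W_a$, and $w^0$ lies in all these spaces. By Lemma 2.1, $\hat w^k\in\mathcal W_b$ if no node before $b$ is active for $w^k$. Since $w^{k+1}$ lies in the affine hull of $w^0,\hat w^0,\dots,\hat w^k$, the claim follows from Theorem 3.2 by induction. □

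## 4. Small Time Steps

In this section $\varepsilon$ is fixed. Choose a smooth odd function $U$ that is concave on $[0,1]$ and equals $1$ on $[\frac14,1]$. Let $V$ be odd with $V=0$ on $[0,\frac34]$ and $V=\frac12\cos^2(2\pi x)$ on $[\frac34,1]$. We take

$$u^{\rm old}=(1-c_U\tau)\,u^\circ,\qquad u^\circ=U-V,\tag{10}$$

where $c_U$ depends only on $U$ and is specified below. This is an almost pure phase with a dent at the wall.

**Theorem 4.1.** *There are $c,\tau_0>0$, depending only on $\varepsilon$ and $U$, with the following property. For the data (10), all $\tau\le\tau_0$, and all grids satisfying (A2), we have $\|w^0-w^*\|\le1/c$ and*

$$\|w^\nu-w^*\|\ge c\quad\text{for}\quad\begin{cases}\nu\le c\,\tau^{-1/4}&\text{if the iteration is monotone,}\\ \nu\le c\,\tau^{-1/4}/|\log\tau|&\text{if it is safeguarded.}\end{cases}$$

*Proof. Step 1: the reference function.* Let $(u^r,w^r)$ solve the unconstrained problem for the data $(1-c_U\tau)U$, and let $x_{a_0}=\frac34$. Then $w^r\in\mathcal W_{a_0}$, and $v(w^r)=u^r$ up to $a_0$. From

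$$\mathcal RU-U=-\tau(I+\ell^4\Delta^2)^{-1}(\Delta U+\varepsilon^2\Delta^2U)$$

we get $\|\Delta(\mathcal RU-U)\|\le c_U\tau/2$, which defines $c_U$.

Concavity and monotonicity give $0\le T_j(U)\le1$. Hence

$$-c_U\tau\le T_j(u^r)\le(1-c_U\tau)(1+c_U\tau)<1,$$

so (9) holds for small $\tau$. On $[\frac12,\frac34]$ the function $p^r=u^{\rm old}-w^r$ equals $-\varepsilon^2\Delta u^r$, and its $L^2$ norm there is $O(\tau)$.

*Step 2: the speed.* We have $\bar u-u^{\rm old}=Q^{-1}(u^{\rm old}+\varepsilon^2\Delta u^{\rm old})$, $Q\ge2\varepsilon/\sqrt\tau$, and $\|\Delta u^{\rm old}\|\lesssim1$. Thus $\|\bar u-u^{\rm old}\|_Q^2\lesssim\ell^2$. This quantity bounds both $\mathcal E$ and $\tau\|D\bar w\|^2$. The same argument gives $\tau\|Dw^r\|^2\lesssim\ell^2$.

By Lemma 2.2, monotone iterations have $\Gamma\lesssim1$ and hence $\Lambda(w^\nu)\lesssim\ell$. Safeguarded iterations have $\Gamma\lesssim\ell^{-7/2}$ for $\nu\le1/\ell$, and hence $\Lambda(w^\nu)\lesssim\ell|\log\tau|$.

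*Step 3: the solution.* Let $p_0=\varepsilon^2\sin^2(2\pi\eta)/\eta^2$, which is comparable to $\varepsilon^2$. Define $p^\circ=p_0(4x-2)$ on $[\frac12,\frac34]$ and $p^\circ=-\varepsilon^2\Delta u^\circ$ elsewhere. For $x>\frac34$ we have $p^\circ=-p_0\cos4\pi x$, so $p^\circ$ is Lipschitz uniformly in $\eta$. At $x=\frac34$ we have $-\varepsilon^2\Delta u^\circ=p_0/2$. It follows that $p^\circ+\varepsilon^2\Delta u^\circ\in\partial\Phi(u^\circ)$.

Put $p^*=u^{\rm old}-w^*$ and $e=p^*-p^\circ$. Monotonicity of $\partial\Phi$ gives $\varepsilon^2\|D(u^*-u^\circ)\|^2\le(e,u^*-u^\circ)$. Inserting

$$u^*-u^\circ=-c_U\tau u^\circ-\tau\Delta(u^{\rm old}-p^\circ)+\tau\Delta e$$

yields

$$\varepsilon^2\|D(u^*-u^\circ)\|^2+\tau\|De\|^2\lesssim\tau\|De\| .$$

Thus $\|De\|\lesssim1$ and $\|D(u^*-u^\circ)\|\lesssim\sqrt\tau$. In particular $\|w^*\|\lesssim1$. Also $\|w^0\|\lesssim1$, because $\|\mathcal R\|\le1+\sqrt\tau/(2\varepsilon)$.

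Fix a small $r>0$. For small $\tau$, the nodes in $[\frac34+r,\frac34+2r]$ are inactive for $u^*$, so $e=-\varepsilon^2\Delta(u^*-u^\circ)$ there. Testing with a hat function shows that a weighted mean of $e$ over this interval is $O_r(\sqrt\tau)$.

The bound on $\|De\|$ makes $e$ uniformly Hölder continuous with exponent $\frac12$. Choosing first $r$ and then $\tau_0$ small, we obtain

$$p^*\ge p_0/2\qquad\text{on }[\tfrac34-2r,\tfrac34].$$

*Step 4: the error.* For small $c$, Step 2 and Corollary 3.1 give $w^\nu\in\mathcal W_a$ with $x_a\ge\frac34-r$ in the stated ranges of $\nu$. By Lemma 3.1(i), $w^r-w^\nu\le0$ on a fixed fraction of the nodes in $[\frac34-2r,\frac34-r]$. At these nodes

$$w^\nu-w^*=p^*-p^r-(w^r-w^\nu)\ge p_0/2-p^r .$$

Since $p^r=O(\tau)$ in $L^2$ on this interval, the assertion follows. □

## 5. Large Time Steps

We now take

$$u^{\rm old}=\sin(\pi x/2)\tag{11}$$

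and set

$$\lambda=\frac{\sqrt\tau}{\ell}=\Big(\frac{\tau}{\varepsilon^2}\Big)^{1/4},\qquad L=\sqrt{6\tau},\qquad t_j=\frac{1-x_j}{L}.$$

The symbol $o(1)$ refers to $\tau\to0$ and $\lambda\to\infty$, uniformly in the grid.

Let $m_j$ be the trapezoidal weights. We introduce the flux of an iterate and the excess mass of $\bar u$:

$$Y_j(w)=\tau D(\bar w-w)_j=\sum_{k\ge j}m_k\big(\bar u-v(w)\big)_k,\qquad Z_j=\sum_{k\ge j}m_k(\bar u_k-1).$$

The error is then $\tau D(w-w^*)=Y(w^*)-Y(w)$, and $Y(w^0)=0$.

Since (11) is an eigenfunction of $\Delta$, we have $\bar u=\big(1+\varkappa(1+o(1))\big)u^{\rm old}$ with $\varkappa=\pi^2\tau/4$. For $t_j\le2$ this gives

$$\bar u_j-1=\varkappa\big(1-3t_j^2+o(1)\big),\qquad Z_j=\varkappa L\big(t_j-t_j^3+o(1)\big),\qquad 0\le D\bar u_j\lesssim\sqrt\tau.\tag{12}$$

For $t_j>2$ we have $Z_j<0$. In particular $Z_+=\max\{Z,0\}$ has norm of order $\tau^{7/4}$.

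### 5.1. A Lower Bound

**Lemma 5.1.** *We have $\|Y(w^*)-Z_+\|=o(\tau^{7/4})$ and $\mathcal E\lesssim\tau^{5/2}$.*

*Proof.* For a function $u$ put $Y^u_j=\sum_{k\ge j}m_k(\bar u-u)_k$. Then

$$\tau\|u-\bar u\|_Q^2=\ell^4\|D(u-\bar u)\|^2+\|Y^u\|^2 .$$

Consider $u=\bar u+\chi(1-\bar u)$ with $\chi(x)=\min\{1,(x-y)_+/\ell\}$. By (12) and continuity we can choose $y=1-L(1+o(1))$ such that $(u-\bar u,1)=0$. This $u$ satisfies $0\le u\le1$.

The flux $Y^u$ equals $Z$ for $x\ge y+\ell$, vanishes for $x\le y$, and is $O(\tau\ell)$ in between. Hence $\|Y^u-Z_+\|=o(\tau^{7/4})$. Furthermore,

$$\ell^4\|D(u-\bar u)\|^2\lesssim\ell^3\tau^2+\ell^4\tau^{3/2}=o(\tau^{7/2}).$$

Therefore

$$\|Y(w^*)\|^2\le\tau\mathcal E\le\|Z_+\|^2+o(\tau^{7/2}).$$

On the other hand, $u^*\le1$ implies $Y(w^*)\ge Z$. This gives

$$\|Y(w^*)\|^2\ge\|Z_+\|^2+\|Y(w^*)-Z_+\|^2 ,$$

and both claims follow. □

**Theorem 5.1.** *There is an absolute $c>0$ with the following property. For the data (11), $\tau\le c$, $\varepsilon^2\le c\tau$, and all grids satisfying (A2),*

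$$\|D(w^\nu-w^*)\|\ge c\,\|D(w^0-w^*)\|$$

*holds for*

$$\begin{cases}\nu\le c\lambda/\log(2+\tau^9/\varepsilon^{10})&\text{if the iteration is monotone,}\\ \nu\le c\lambda/|\log\varepsilon|&\text{if it is safeguarded.}\end{cases}$$

*Proof.* Take $w^r=\bar w$, and choose $a_0$ such that $t_{a_0}$ is closest to $0.7$. For $j<a_0$, concavity and (12) give $0\le T_j(\bar u)\le\bar u_j<1$. Thus (9) holds.

Lemmas 2.2 and 5.1 yield $\Gamma^2\lesssim\tau^{9/4}\varepsilon^{-5/2}$ for monotone iterations. For safeguarded ones, $\Gamma\lesssim\ell^{-7/2}$ as long as $\nu\le1/\ell$. In the stated ranges, Corollary 3.1 therefore gives $w^\nu\in\mathcal W_a$ with $t_a\le0.8$.

By Lemma 3.1(i), $Y(w^\nu)=\ell^2\operatorname{Im}D\Psi$ is nonpositive on a fixed fraction of the nodes with $0.8\le t_j\le0.9$. There $Z_j\gtrsim\tau^{3/2}$, so $\|Y(w^\nu)-Z_+\|\gtrsim\tau^{7/4}$. Now apply Lemma 5.1. □

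### 5.2. The Undamped Method

The next result shows that the order $\lambda$ is exact.

**Theorem 5.2.** *Consider the data (11) and a sequence of parameters with*

$$\varepsilon^2/\tau\to0,\qquad \tau^5/\varepsilon^2\to0,\qquad \eta/\ell\to0 .$$

*Let $w^0=\bar w$ and $w^{\nu+1}=\hat w^\nu$, and put*

$$N=\frac{4\sqrt3}{\pi}\Big(\frac{\tau}{\varepsilon^2}\Big)^{1/4}.$$

*If $\nu/N\to t\in[0,1)$, then eventually $h(w^0)\ge\dots\ge h(w^\nu)$, and*

$$\frac{\|D(w^\nu-w^*)\|^2}{\|D(w^0-w^*)\|^2}\longrightarrow1-\frac{35t^3-42t^5+15t^7}{8}.\tag{13}$$

The right-hand side decreases from $1$ at $t=0$ to $0$ at $t=1$.

*Proof.* The assumptions imply $\lambda\to\infty$ and $\tau\lambda\to0$. We show that the active sets are intervals $\{b_\nu,\dots,n\}$ and compute their growth.

*Step 1: the obstacle solve.* Let $w\in\mathcal W_a$, $v=v(w)$ and $p=u^{\rm old}-w$. Let $b$ be the smallest maximizer of $(v_j-1)/x_j$ over $0<j\le a$, and let $\varsigma$ be the maximum. Suppose that

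$$b<a,\qquad p_j\ge0\quad(j>b),\qquad v_j-\varsigma x_j>-1\quad(j\le b).\tag{14}$$

Then $u(w)$ equals $v-\varsigma x$ up to $b$ and equals $1$ from $b$ on. Indeed, this function satisfies (2) with $\xi_j=0$ for $j<b$, with $\xi_j=p_j$ for $j>b$, and with

$$\xi_b=\varepsilon^2\eta^{-2}(1-v_{b+1}+\varsigma x_{b+1})\ge0 .$$

Hence $\mathcal A(w)=\{b,\dots,n\}$.

This applies to $w^0$ with $a=n$, since $p=-\varepsilon^2\Delta\bar u>0$ and $0<\varsigma\lesssim\tau$. The case $b=n$ is also allowed here, because then $\xi_n=2\varepsilon^2\varsigma/\eta>0$. By (12), $t_{b_0}=o(1)$.

*Step 2: the Newton point.* Fix $\delta\in(0,\frac12)$. Suppose that $u(w^\nu)$ has the active set $\{a,\dots,n\}$, equals $1$ there, and that $t_a\le1-\delta$. Then $w=w^{\nu+1}$ lies in $\mathcal W_a$, and $v_j=1$ for $j\ge a$. Thus $Y_j(w)=Z_j>0$ for $j\ge a$.

Form $\Psi$ with $w^r=\bar w$. By (8),

$$\operatorname{Re}\Psi_a=1-\bar u_a,\qquad Z_a=\ell^2\operatorname{Im}D\Psi_a,\qquad D\Psi_a=\ell^{-1}e^{i\pi/4}\Psi_a\,(1+o(1)).$$

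It follows that

$$\Psi_a=(1-\bar u_a)+i\big(\sqrt2Z_a/\ell-(1-\bar u_a)\big)+o(|\Psi_a|).$$

Let $\vartheta=\arg\Psi_a$. For $t_a\le\frac12$, (12) gives $1-\bar u_a\le-c\tau$. For $t_a\ge\delta$, it gives $Z_a/\ell\gg\tau$. Consequently

$$\tau\lesssim|\Psi_a|\lesssim\tau\lambda,\qquad \frac\pi2-o(1)\le\vartheta\le\frac{3\pi}4+o(1),\qquad \vartheta=\frac\pi2+o(1)\ \text{ if }t_a\ge\delta .$$

*Step 3: the new active set.* For $j\le a$ put $s=(x_a-x_j)/(\sqrt2\ell)$. For bounded $s$ we have

$$\Psi_j=\Psi_a\big(e^{-(1+i)s}+o(1)\big),\qquad \bar u_j-\bar u_a=O(\ell\sqrt\tau)=o(|\Psi_a|).$$

Hence

$$\frac{v_j-1}{x_j|\Psi_a|}=-\cos\vartheta+e^{-s}\cos(\vartheta-s)+o(1).$$

For all $j\le a$, monotonicity of $\bar u$ and (8) bound the left-hand side from above by $-\cos\vartheta+O(e^{-s/2})+o(1)$.

The function $e^{-s}\cos(\vartheta-s)$ has its unique maximum on $s\ge0$ at $s=\vartheta-\pi/4$, and this maximum is bounded away from zero. The maximizer $b$ therefore satisfies

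$$x_a-x_b=\sqrt2\,\ell\,\big(\vartheta-\tfrac\pi4+o(1)\big).\tag{15}$$

We check (14). First, $b<a$ by (15). Next, $p=-\varepsilon^2\Delta\bar u+(\bar w-w)$, and the first term is positive. For $b\le j\le a$, the second term has the sign of $e^{-s}\sin(\vartheta-s)+o(1)>0$. For $j>a$ it is increasing, because $Y_j(w)>0$. Finally, $v-\varsigma x\ge-O(|\Psi_a|)=-o(1)$ up to $b$. So $\mathcal A(w^{\nu+1})=\{b,\dots,n\}$.

*Step 4: descent.* We have

$$Dv_a=\ell^{-1}|\Psi_a|\big(\cos(\vartheta+\tfrac\pi4)+o(1)\big)<0 .$$

Thus $p+\varepsilon^2\Delta v\ge0$ on $\{a,\dots,n\}$, and it vanishes elsewhere. This means that $v$ minimizes $\mathcal L(\cdot,w^{\nu+1})$ under the constraints $u_j\le1$ for $j\ge a$. On the other hand, $u(w^\nu)$ minimizes $\mathcal L(\cdot,w^\nu)$ among the functions equal to $1$ on these nodes. Hence

$$-h(w^{\nu+1})\ge\mathcal L(v,w^{\nu+1})=E(v)\ge\mathcal L(v,w^\nu)\ge-h(w^\nu).$$

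*Step 5: the history.* Note that $N=4L/(\pi\sqrt2\ell)$. By (15), $t_{b_\nu}$ increases by $(1+o(1))/N$ per step while it lies in $[\delta,1-\delta]$. Below $\delta$ the increment lies between $(1-o(1))/N$ and $(2+o(1))/N$. Since $\delta$ is arbitrary, $\nu/N\to t$ implies $t_{b_\nu}\to t$.

The flux $Y(w^{\nu+1})$ equals $Z$ for $j\ge b_\nu$. By (8), its squared norm over the remaining nodes is

$$O(\ell^3|\Psi_{b_\nu}|^2)=O(\ell\tau^3)=o(\tau^{7/2}).$$

By Lemma 5.1 and (12), the quotient in (13) thus converges to

$$\int_t^1(s-s^3)^2\,ds\Big/\int_0^1(s-s^3)^2\,ds ,$$

which is the stated polynomial. □

## 6. Other Potentials

For a general potential, the linearization of [6] contains $A+M\operatorname{diag}\Phi''(u)$ in place of $A$. Nodes where $\Phi''(u)$ exceeds a fixed positive threshold may be treated as active.

### 6.1. The Logarithmic Potential

Let $\Phi_\theta(u)=\frac\theta2\big((1+u)\ln(1+u)+(1-u)\ln(1-u)\big)$.

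**Corollary 6.1.** *Fix $\varepsilon$, $\tau$, the grid, and the data as in Theorem 4.1 or 5.1. For all sufficiently small $\theta>0$, the monotone lower bound of that theorem holds for $\Phi_\theta$, with half the error constant. It applies to every iteration $w^{\nu+1}=w^\nu+\rho_\nu d^\nu$ that starts at $\bar w$ and does not increase the dual functional.*

*Proof.* Otherwise choose counterexamples with $\theta\to0$. Since $\Phi_\theta\to0$ uniformly on $[-1,1]$, the dual functionals converge uniformly to $h$. Their minimizers converge to $w^*$, and the maps $u(\cdot)$ converge locally uniformly.

The iterates are bounded. So are the directions, because $S\ge\tau K$. Along a subsequence they converge for all $\nu$ in the given range, and the limits satisfy $h(w^\nu)\le h(w^0)$.

At a node that is inactive for the limit $w^\nu$, both $\Phi_\theta'$ and $\Phi_\theta''$ tend to zero along the sequence. The limit of the Newton points is therefore free at this node.

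Suppose that the lower bound holds for $w^\nu$. Then $w^\nu\ne w^*$, and since $S$ is uniformly bounded, the limiting direction is nonzero. The step sizes are thus bounded, and $w^{\nu+1}$ lies on the line through $w^\nu$ and the limiting Newton point. These are the only properties used in Corollary 3.1. By induction the limits obey the lower bound, a contradiction. □

### 6.2. Arbitrary Convex Potentials

Here $\Phi$ is any even potential that satisfies assumption (A2) of [6]. The data and the initial iterate are arbitrary odd functions, and $w^*$ is the odd minimizer of $h$.

Part (a) below is the usual estimate for variable metric descent, and the point is its sharpness. Part (b) combines Akaike's extremal sequence [1] with the interpolation technique of Cartis, Gould, and Toint [4].

**Theorem 6.1.** *Let the step sizes be determined by exact line search.*

(a) *Each step reduces $h(w^\nu)-h(w^*)$ at least by the factor $1-(1+\ell^{-4})^{-2}$.*

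(b) *For all $\varepsilon,\tau,\eta$ satisfying (A1) and (A2) and every $N\in\mathbb N$, there are an even convex $\Phi\in C^2(\mathbb R)$, odd data, and an odd $w^0\ne w^*$ such that the method without threshold satisfies*

$$w^{2\nu}-w^*=r^{2\nu}(w^0-w^*)\quad(2\nu\le N),\qquad 1-r\lesssim\ell^8 .$$

*Proof.* (a) Put $\kappa=1+\ell^{-4}$ and $C=\tau K$. On odd functions $-\Delta\ge1$, so $C\le S\le\kappa C$. Likewise, $h$ is $1$-strongly convex and $\kappa$-smooth in the norm induced by $C$. With $g=\nabla h(w^\nu)$, the step size $1/\kappa$ decreases $h$ by at least

$$\frac{1}{2\kappa}\|g\|^2_{S^{-1}}\ge\frac1{2\kappa^2}\|g\|_{C^{-1}}^2\ge\kappa^{-2}\big(h(w^\nu)-h(w^*)\big).$$

(b) For a positive function $P$ put $S_P=-\tau\Delta+(-\varepsilon^2\Delta+P)^{-1}$. Let $P=\varepsilon^2$ for $x\le\frac12$ and $P=1/\tau$ for $x>\frac12$. Let $P'$ take these two values in the opposite order.

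Let $\psi$ be a fixed smooth bump supported in one of the two halves. Where the coefficient is $\varepsilon^2$, the Cauchy–Schwarz inequality gives $(\psi,S_P\psi)\gtrsim\varepsilon^{-2}$. Where it is $1/\tau$, the bound $(-\varepsilon^2\Delta+P)^{-1}\le P^{-1}$ gives $(\psi,S_P\psi)\lesssim\tau$. The same holds for $P'$. The condition number $k$ of $S_{P'}^{-1}S_P$ therefore satisfies $k\gtrsim\ell^{-8}$.

Consider steepest descent with Hessian $S_P$, preconditioner $S_{P'}$, and exact line search. Start with a residual that has equal components along two extreme eigenvectors. The errors then satisfy $e^{\nu+2}=r^2e^\nu$ with $r=(k-1)/(k+1)$.

Put $u^*_j=x_j$ and $u^\nu=u^*-(-\varepsilon^2\Delta+P)^{-1}e^\nu$. Scale $e^0$ so that $(1+P_j)|u^\nu_j-x_j|<\eta/4$ for all $j$ and all $\nu\le N$. At the finitely many points $y=x_j$ and $y=u_j^\nu$ prescribe

$$\beta(y)=x_j+P_j(y-x_j),\qquad \beta'(y)=P'_j .$$

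The prescribed values increase strictly with $y$, and the slopes are positive. They therefore have an odd increasing $C^1$ interpolant $\beta$ that is affine outside a bounded interval. Let $\Phi'=\beta$, and define $w^*$ and $u^{\rm old}$ by

$$(I-\tau\Delta)w^*=u^*+\varepsilon^2\Delta u^*-\beta(u^*),\qquad u^{\rm old}=u^*+\tau\Delta w^*.$$

Then $(u^*,w^*)$ solves (1), and $u(w^*+e^\nu)=u^\nu$. At $w^*+e^\nu$ we thus have $H=MS_Pe^\nu$, and $S=MS_{P'}$ on odd functions. Exact line search is characterized by orthogonality of the new residual to the direction. Hence the Schur–Newton iterates are $w^\nu=w^*+e^\nu$ for $\nu\le N$. □

The potential in (b) is tailored to the iteration. The lower bounds of Sections 4 and 5 hold for the standard obstacle potential.

## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11:1–16, 1959.

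[2] O. Axelsson and A. Kucherov. Real valued iterative methods for solving complex symmetric linear systems. *Numer. Linear Algebra Appl.*, 7:197–218, 2000.

[3] J. F. Blowey and C. M. Elliott. The Cahn–Hilliard gradient theory for phase separation with non-smooth free energy. Part II: Numerical analysis. *European J. Appl. Math.*, 3:147–179, 1992.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20:2833–2852, 2010.

[5] C. Christof and G. Wachsmuth. Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control. arXiv:2112.12018, 2021.

[6] C. Gräser. Nonsmooth Schur–Newton methods for nonsmooth saddle point problems. Preprint, Freie Universität Berlin.

[7] C. Gräser and R. Kornhuber. Nonsmooth Newton methods for set-valued saddle point problems. *SIAM J. Numer. Anal.*, 47(2):1251–1273, 2009.

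[8] C. Gräser, R. Kornhuber, and U. Sack. Nonsmooth Schur–Newton methods for multicomponent Cahn–Hilliard systems. *IMA J. Numer. Anal.*, 35(2):652–679, 2015.

[9] M. Hintermüller and M. Ulbrich. A mesh-independence result for semismooth Newton methods. *Math. Program.*, 101:151–184, 2004.

[10] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

[11] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[12] D. Wachsmuth. A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612, 2025.
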